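# Computing Symmetric Functions with Few Nonmonotone Multivalued Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

One nonmonotone neuron computes any symmetric Boolean function, since such a function depends only on the sum of its $n$ inputs. For $k$-valued inputs with $k\ge3$ this is no longer so, and the known general construction uses $n+1$ neurons. This paper determines how many neurons each individual symmetric function $f$ needs.

Fix $k\ge 3$, and let $E(f)$ be the least number of values of $f$ that must be changed to make it a function of the sum. Consider acyclic networks of any depth, with real weights and real-valued step transfer functions having at most $m$ pieces, where $m\ge n^{k+2}$. The minimum size for $f$ is shown to be $\Theta(1+\log_m(1+E(f)))$. When $m$ is superpolynomial in $n$, the leading constant is exactly 1 for $k=3$. For every $k\ge4$ it can be smaller, but the saving in $\log_2 E(f)$ is asymptotically at most two bits per input. It follows that a symmetric function computed by a bounded number of neurons with polynomially many thresholds is computed by one such neuron.

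## 1. Introduction

Let $\mathbf Z_k=\{0,\ldots,k-1\}$. An *$m$-piece neuron* computes $g(\sum_i w_iy_i)$, where the weights are real and the *transfer function* $g:\mathbf R\to\mathbf R$ is constant on each of at most $m$ intervals that partition $\mathbf R$. An interval may be a single point. A *network* is a sequence of neurons, each of which may read the inputs and the outputs of all earlier neurons. The last neuron gives the result, and the *size* is the number of neurons.

This model contains the homogeneous $m$-ary neurons of Obradović and Parberry [10], and the heterogeneous and nonmonotone $m$-ary neurons of Obradović [9]. A *nonmonotone $m$-ary neuron* has its outputs in $\mathbf Z_m$. Unless stated otherwise we allow real outputs, as the heterogeneous model does. A multicase neuron [9] with $t$ thresholds has at most $2t+1$ pieces.

A function $f:\mathbf Z_k^n\to\mathbf R$ is *symmetric* if it is invariant under permutations of its arguments. For $k=2$ it is then a function of
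$$\sigma(x)=x_1+\cdots+x_n .$$
It can be computed by one $(n+1)$-piece neuron or, if its values are Boolean, by $O(\sqrt n)$ threshold gates [13]. For general $k$, symmetric functions are a main example in [9] of the savings offered by richer transfer functions. There the size falls from order $n^{k-1}$ to $n+1$ once a neuron may have polynomially many thresholds. That paper concludes by asking for the optimal trade-off between the complexity of the neurons and that of the network.

We ask which symmetric functions need so many neurons, and what the trade-off is for a given function. Write $S_m(f)$ for the minimum size of a network of $m$-piece neurons computing $f$, and put
$$E(f)=\min_h\,\bigl|\{x\in\mathbf Z_k^n: f(x)\ne h(\sigma(x))\}\bigr|,\qquad \Lambda(f)=\log(1+E(f)).$$
Throughout, logarithms are binary, $m\ge2$, and $k\ge3$ is fixed. We assume that $n$ is sufficiently large in terms of $k$, and implied constants may depend on $k$.

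The main result is that, for every symmetric $f$ and every $m\ge n^{k+2}$,
$$S_m(f)=\Theta\left(1+\frac{\Lambda(f)}{\log m}\right).$$
Thus closeness to a function of the sum is the only reason that a symmetric function can have a small network. For $k=3$ and $m=n^{\omega(1)}$ we prove the sharper formula
$$S_m(f)=(1+o(1))\frac{\Lambda(f)}{\log m}+O(1),$$
and we show that it fails for every $k\ge4$. The lower bounds apply to acyclic networks in all the models above. The general upper bound uses large integer outputs and unrestricted depth.

Lower bounds for particular functions were available before. Inner product modulo 2 needs $\Omega(n)$ threshold gates [4, 12], and Nisan's protocol [8] gives $\Omega(n/\log n)$ for set disjointness. The substitution $x_i=a_i+b_i$ carries these bounds over to two ternary symmetric functions: the parity of the number of 2's, and the maximum. The closest method to ours is the counting of subfunctions, which goes back to Nechiporuk [7] and was applied to neural circuits by Koiran [5]. Lemma 1 is a version of that count. The new step combines it with convexity and symmetry, so that nothing else need be known about $f$.

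The result is similar in form to Paturi's determination of the approximate degree of each symmetric Boolean function [11]. Recent work treats the wire complexity of symmetric Boolean functions in sigmoidal networks [6], and the cost of making the architecture itself symmetric [2]. We know of no earlier function-by-function characterization of size for $k\ge3$.

Section 2 shows that a small network forces $f$ to be close to a function of the sum. Section 3 gives the matching construction and the resulting trade-offs, and Section 4 lists what remains open.

## 2. Relationship Between Size and the Input Sum

This section proves the lower bounds. A network is regarded as a function on all of $\mathbf R^n$. Translating its input changes the effective thresholds but not the weights, so many translates can be followed at once at little cost.

**Lemma 1** *Let $N$ be a network of $s$ $m$-piece neurons and let $V\subset\mathbf R^n$ be finite and nonempty. Then $\mathbf R^n$ can be partitioned into at most $(m|V|)^s$ convex sets so that $N(x+v)=N(y+v)$ for all $v\in V$ whenever $x$ and $y$ lie in the same set.*

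**Proof:** Suppose that on a convex set $C$, for each $v\in V$, the outputs of the first $i$ neurons at $x+v$ do not depend on $x$. The weighted sum of neuron $i+1$ at $x+v$ is then $w\cdot x+c_v$, where $w$ is its vector of input weights and $c_v$ is a constant.

Each $v$ therefore divides the line of values of $w\cdot x$ into at most $m$ intervals. The common refinement has at most $(m-1)|V|+1\le m|V|$ intervals. Their preimages divide $C$ into convex sets on which the hypothesis holds for $i+1$. Start with $C=\mathbf R^n$ and $i=0$, and repeat $s$ times. □

For the rest of the section, let $f$ be symmetric and computed by $s$ $m$-piece neurons, and put
$$K=(2k^4nm)^s .$$
The *orbit* of a word or multiset $x$ is the set of its distinct orderings, and $\langle x\rangle$ denotes the size of this set. Since order is irrelevant to $f$, we allow a multiset to stand for some of its arguments.

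**Lemma 2** *Let $R$ be a multiset of $n-3$ digits and let $A$ be a set of more than $K$ orderings of $R$. Then there are distinct $x,y\in A$ with the following property. If $\delta$ is $y-x$ divided by the greatest common divisor of its entries, and $d=|\delta_p|$ for any $p$, then*
$$f(R,u,v,z)=f(R,u+d,v-d,z)$$
*whenever all the arguments lie in $\mathbf Z_k$.*

**Proof:** Append three zeros to each member of $A$. With $e_i$ denoting the unit vectors, let $V$ consist of all vectors
$$ae_p+ue_{n-2}+ve_{n-1}+ze_n,$$
where $p\le n-3$, $a$ is an integer with $|a|<k$, and $u,v,z\in\mathbf Z_k$. Then $|V|\le2k^4n$, so two distinct members $x,y$ of $A$ lie in the same set of Lemma 1. The integer point $x'=x+\delta$ is on the segment between them. Hence it belongs to that set and to $\mathbf Z_k^n$.

Fix $p$. Let $G(a,u,v,z)$ be the value of $f$ when coordinates $p,n-2,n-1,n$ of $x$ are replaced by $a,u,v,z$. Define $G'$ in the same way from $x'$. Both functions are symmetric in their four arguments, and Lemma 1 gives
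$$G(a,u,v,z)=G'(a+\delta_p,u,v,z)$$
whenever all arguments lie in $\mathbf Z_k$. If $u+\delta_p$ and $v-\delta_p$ are digits, it follows that
$$G(u,v,z,x_p)=G'(u+\delta_p,v,z,x_p)=G'(v,u+\delta_p,z,x_p)=G(v-\delta_p,u+\delta_p,z,x_p).$$
The two ends are $f(R,u,v,z)$ and $f(R,u+\delta_p,v-\delta_p,z)$. If $\delta_p<0$, exchange the roles of $u$ and $v$. □

A *unit transfer* raises one coordinate of an input by 1 and lowers another by 1, staying inside $\mathbf Z_k^n$. The next lemma says that $f$ cannot detect a unit transfer on a large orbit.

**Lemma 3** *No unit transfer changes the value of $f$ at an input $w$ with $\langle w\rangle>n^3M$, where $M$ is any one of the following:*

*(a) $M=K^{k(k-1)/2}$;*

*(b) $M=4^nK$;*

*(c) $M=K$, provided that $k=3$.*

**Proof:** Let the transfer replace the entries $u,v$ by $u+1,v-1$. Among the other entries choose $z$ to maximize $D=\min(z,k-1-z)$. Let $R$ be the multiset of the remaining $n-3$ entries. Deleting an entry divides the number of orderings by at most $n$, so $\langle R\rangle>M$.

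(a) A word is determined by its $k(k-1)/2$ subwords obtained by keeping two digits and erasing the others. Hence, for some digits $a\ne b$, the occurrences of $a$ and $b$ in $R$ have more than $K$ orderings. Form $A$ by permuting these occurrences while holding all other entries in place. In Lemma 2 every nonzero entry of $y-x$ is then $\pm(a-b)$, so we obtain $d=1$.

(b) Every digit of $R$ lies in $[0,D]\cup[k-1-D,k-1]$. Partition the integers of this set into at most four classes of diameter at most $D/2$. There are at most $4^n$ sequences of classes, so more than $K$ orderings of $R$ share one sequence. Apply Lemma 2 to these orderings. The nonzero numbers $|\delta_p|$ are at most $D/2$ and have greatest common divisor 1. In particular $D\ge2$.

For any digits $a,b$, consider the sequence
$$j\longmapsto f(R,a+j,z-j,b),$$
taken over all $j$ for which the arguments are digits. Its length is
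$$\min(a+z,\;2k-2-a-z)+1\ \ge\ D+1,$$
and each nonzero $|\delta_p|$ is a period. By the theorem of Fine and Wilf [3], a sequence with periods $d,d'$ and length at least $d+d'$ has period $\gcd(d,d')$. Repeated application shows that our sequence is constant. Taking $(a,b)=(u,v)$ and then $(a,b)=(v-1,u+1)$ gives
$$f(R,u,v,z)=f(R,u+1,v,z-1)=f(R,u+1,v-1,z).$$

(c) Let $A$ be the whole orbit of $R$. The entries of $\delta$ lie in $\{0,\pm1,\pm2\}$ and have greatest common divisor 1. One of them is therefore $\pm1$, and Lemma 2 applies with $d=1$. □

It remains to join two large orbits without passing through a much smaller one.

**Lemma 4** *There is a constant $c=c(k)$ such that, if $x,y\in\mathbf Z_k^n$ and $\sigma(x)=\sigma(y)$, then some ordering of $x$ is joined to some ordering of $y$ by unit transfers through inputs $w$ satisfying*
$$\langle w\rangle\ge n^{-c}\min(\langle x\rangle,\langle y\rangle).$$

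**Proof:** Let $\alpha,\beta\in\mathbf Z^k$ be the vectors of digit counts of $x$ and $y$. Give the $i$th copy of digit $a$ in $x$ the key $i/\alpha_a$, and sort $x$ by key. A prefix ending at key $\theta$ contains $\theta\alpha_a+O(1)$ copies of each $a$. Hence the prefix of length $j$ has count vector $(j/n)\alpha+O(1)$. Order $y$ in the same way.

For $0\le j\le n$, the word $(y_1,\ldots,y_j,x_{j+1},\ldots,x_n)$ has count vector
$$(j/n)\beta+(1-j/n)\alpha+O(1),$$
so its sum is $\sigma(x)+O(1)$. Make the sum exactly $\sigma(x)$ by $O(1)$ changes of one unit. The words for $j=0$ and $j=n$ need no change.

Consecutive corrected words have equal sums and $\ell_1$-distance $O(1)$. They are joined by $O(1)$ unit transfers, each raising a coordinate that is too small and lowering one that is too large. Every word on the resulting path has its count vector within $O(1)$ of the segment from $\alpha$ to $\beta$.

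Let $H$ denote entropy. By Stirling's formula, a word $w$ with count vector $\gamma$ satisfies $\log\langle w\rangle=nH(\gamma/n)+O(\log n)$. A bounded change in $\gamma$ changes $nH(\gamma/n)$ by $O(\log n)$. Since $H$ is concave, its minimum on a segment is attained at an endpoint, which proves the bound. □

**Theorem 5** *If a symmetric function $f$ on $\mathbf Z_k^n$ is computed by $s$ $m$-piece neurons and $K=(2k^4nm)^s$, then*
$$E(f)\le n^{O(1)}\min\bigl(K^{k(k-1)/2},\,4^nK\bigr).$$
*For $k=3$, moreover, $E(f)\le n^{O(1)}K$. In particular, $S_m(f)=\Omega(\Lambda(f)/\log(mn))$ for every $m\ge2$.*

**Proof:** Take any $M$ allowed in Lemma 3. By Lemmas 3 and 4, two inputs with the same sum and with orbits larger than $n^{c+3}M$ have the same value of $f$. Thus $f$ agrees with a function of $\sigma$ on all such inputs. The other inputs form at most $(n+1)^k$ orbits, each of size at most $n^{c+3}M$. □

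## 3. Trade-offs Between Size and Thresholds

We now turn to constructions, beginning with the one already known.

**Theorem 6** *Every symmetric $f:\mathbf Z_k^n\to\mathbf Z_k$ has a multicase circuit of depth 2 and size $n+1$, whose output neuron has $O(n^{k-1})$ thresholds.*

**Proof:** See Obradović [9, Corollary 12]. □

If the first layer is given as many thresholds as the output neuron, the same idea yields a smaller circuit. Theorem 5 shows when this is optimal.

**Corollary 7** *For $m\ge(n+1)^{k-1}$, every symmetric $f:\mathbf Z_k^n\to\mathbf Z_k$ has a nonmonotone $m$-ary circuit of depth 2 and size $\lceil n/\lfloor\log_km\rfloor\rceil+1$. If $\Lambda(f)=\Omega(n)$, this size is $O(S_m(f))$.*

**Proof:** Put $\varphi(0)=0$ and $\varphi(a)=(n+1)^{a-1}$ for $a\ge1$. Each neuron of the first layer reads a block of at most $\lfloor\log_km\rfloor$ inputs as a base-$k$ number, and outputs the sum of $\varphi$ over the block. The total of these outputs lies in $\mathbf Z_m$ and determines all digit counts, so one more neuron gives $f$. The second claim follows from Theorem 5. □

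When $\Lambda(f)$ is small, blocks of fixed length are wasteful. Instead we let each neuron read on until the number of exceptional inputs consistent with the digits read has fallen by a fixed factor. This is parsing in the manner of Tunstall [14]. The digits read are then subtracted from a weighted sum, as in the bit extraction technique of [1]. Symmetry ensures that only polynomially many states must be remembered.

**Theorem 8** *Suppose that $B=m/(k(n+1)^{k+1})$ exceeds 1. Then every symmetric $f$ on $\mathbf Z_k^n$ satisfies*
$$S_m(f)\le 2+\frac{\Lambda(f)}{\log B}.$$

**Proof:** Choose $h$ attaining $E(f)$ and let $X=\{x:f(x)\ne h(\sigma(x))\}$. For a word $u$ of length at most $n$, let $W(u)$ count the members of $X$ with prefix $u$. Since $X$ is a union of orbits, $W(u)$ depends only on the multiset $[u]$ of digits of $u$.

Let $C(u)$ be the set of words $c$, possibly empty, that satisfy
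$$|uc|=n\quad\text{or}\quad W(uc)\le W(u)/B$$
and have no proper prefix satisfying this condition. The set $C(u)$ depends only on $[u]$, and every word of length $n-|u|$ has exactly one prefix in it.

We claim that $|C(u)|\le knB$. If $|u|=n$ or $W(u)=0$, then $C(u)$ contains only the empty word. Otherwise each member extends by one digit a word $c'$ with $W(uc')>W(u)/B$. There are fewer than $B$ such words $c'$ of each length, and the claim follows.

Number the multisets of at most $n$ digits by distinct integers $0\le\nu<(n+1)^k$, giving 0 to the empty one. Write $\nu(u)$ for the number of $[u]$. On input $x$, let $u_0$ be empty and let $u_{t+1}=u_tc$, where $c\in C(u_t)$ is the word for which $u_tc$ is a prefix of $x$. Put
$$\rho_t=\nu(u_t)k^n+\sum_{i>|u_t|}x_ik^{n-i}.$$
In particular, $\rho_0$ is a weighted sum of the inputs.

Let $\mathrm{val}(c)$ be the base-$k$ value of $c$, with value 0 for the empty word. To each pair $([u],c)$ with $c\in C(u)$ assign the interval
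$$\nu(u)k^n+\bigl[\mathrm{val}(c)k^{n-|uc|},\ (\mathrm{val}(c)+1)k^{n-|uc|}\bigr).$$
Intervals for different multisets are disjoint. So are those for one multiset, because $C(u)$ is prefix-free. Their total number is at most $(n+1)^k\cdot knB\le m$.

The number $\rho_t$ lies in the interval of $([u],c)$ exactly when $[u_t]=[u]$ and $u_{t+1}=u_tc$. In that case
$$\rho_{t+1}-\rho_t=(\nu(uc)-\nu(u))k^n-\mathrm{val}(c)k^{n-|uc|},$$
which depends only on the interval. Extending the intervals to cover $\mathbf R$, we obtain an $m$-piece function $g$ with $\rho_{t+1}=\rho_t+g(\rho_t)$. Let neuron $t+1$ compute $g(\rho_t)$. This is possible because $\rho_t$ is $\rho_0$ plus the outputs of the first $t$ neurons.

By induction, either $|u_t|=n$ or $W(u_t)\le E(f)/B^t$. For $T=\lceil\Lambda(f)/\log B\rceil$ we therefore have $|u_T|=n$ or $W(u_T)=0$. In the first case $[u_T]$ determines $f(x)$. In the second case $x\notin X$, so $f(x)=h(\sigma(x))$. Hence $f(x)$ is determined by the pair $(\nu(u_T),\sigma(x))$.

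The output neuron receives $\rho_T/k^n+(n+1)^k\sigma(x)$. The integer part of this number encodes that pair and takes at most $k(n+1)^{k+1}<m$ values. Thus $T+1$ neurons suffice. □

Together with Theorem 5, this gives the main result.

**Corollary 9** *Let $f$ be a symmetric function on $\mathbf Z_k^n$.*

*(a) If $m\ge n^{k+2}$, then $S_m(f)=\Theta(1+\Lambda(f)/\log m)$.*

*(b) If $m=n^{\omega(1)}$, then*
$$(1-o(1))\frac{\Lambda(f)-2n}{\log m}-O(1)\ \le\ S_m(f)\ \le\ (1+o(1))\frac{\Lambda(f)}{\log m}+2 .$$

*(c) If $m=n^{\omega(1)}$ and $k=3$, then $S_m(f)=(1+o(1))\Lambda(f)/\log m+O(1)$.*

*All estimates are uniform in $f$.*

**Proof:** For $m\ge n^{k+2}$, both $\log B$ and $\log(2k^4nm)$ are $\Theta(\log m)$. For $m=n^{\omega(1)}$, both are $(1+o(1))\log m$. Theorem 8 gives the upper bounds. The lower bounds follow by taking logarithms in the three estimates of Theorem 5 and using $S_m(f)\ge1$. □

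At one end of the trade-off, a whole network can be merged into a single neuron.

**Corollary 10** *A symmetric function computed by $s$ $m$-piece neurons is computed by one neuron with $(mn)^{O(s)}$ pieces. For a sequence of symmetric functions $f_n$ on $\mathbf Z_k^n$, the following are equivalent:*

*(a) $O(1)$ neurons with $n^{O(1)}$ pieces compute $f_n$;*

*(b) one neuron with $n^{O(1)}$ pieces computes $f_n$;*

*(c) $f_n$ agrees with a function of $\sigma$ except on inputs within bounded Hamming distance of a constant word.*

**Proof:** The form $\sum_i(k^n+k^{n-i})x_i$ is injective on $\mathbf Z_k^n$ and lists the inputs in order of nondecreasing sum. Along this list $f$ changes value at most $(k-1)n+2E(f)$ times. Theorem 5 now gives the first claim. It also shows that (a) and (b) are each equivalent to $E(f_n)=n^{O(1)}$.

Condition (c) clearly implies this bound. Conversely, the exceptional set is a union of orbits. If the most frequent digit of $x$ occurs $n-r$ times, then $r\le(1-1/k)n$ and $\langle x\rangle\ge\binom nr$. A polynomial bound on $\langle x\rangle$ therefore forces $r=O(1)$. □

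The parameter $E(f)$ is usually easy to estimate, because
$$E(f)\ge\min(\langle x\rangle,\langle y\rangle)\quad\text{whenever }\sigma(x)=\sigma(y)\text{ and }f(x)\ne f(y).\tag{1}$$
For example, let $2\le r\le n/2$ and let $f$ indicate the words with $r$ ones and $n-r$ zeros. Replacing $(1,1)$ by $(2,0)$ shows that $\binom nr/n\le E(f)\le\binom nr$. For $m\ge n^{k+2}$ we get $S_m(f)=\Theta(1+r\log(n/r)/\log m)$, so all intermediate orders of size occur. For several familiar functions the leading constant can be found as well.

**Corollary 11** *Suppose that $m=n^{\omega(1)}$ and $\log m=o(n)$. Then $S_m(f)=(\gamma+o(1))\,n/\log m$, where*

*(a) $\gamma=\log(k-1)$ for the maximum;*

*(b) $\gamma=\log k$ for the sum of squares;*

*(c) $\gamma=3/2$ for the median, when $k=3$ and $n$ is odd.*

**Proof:** For the maximum, $h\equiv k-1$ gives $E(f)\le(k-1)^n$. For the sum of squares, $E(f)\le k^n$. For the median, $h\equiv1$ gives
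$$E(f)\le2\sum_{j>n/2}\binom nj2^{n-j}\le2\cdot2^{3n/2}.$$
The upper bounds now follow from Corollary 9.

For the lower bounds in (a) and (b), let $R$ consist of $n-3$ digits spread as evenly as possible over $\{0,\ldots,k-2\}$ and over $\mathbf Z_k$, respectively. Then $\log\langle R\rangle=\gamma n-O(\log n)$. Suppose that $\langle R\rangle>K$, and apply Lemma 2. The entries of $\delta$ have greatest common divisor 1, so the lemma holds for some $d$ with $1\le d\le k-2$.

Take $z=0$. In (a), replacing $(k-1-d,d)$ by $(k-1,0)$ changes the maximum. In (b), replacing $(0,d+1)$ by $(d,1)$ changes the sum of squares. Both contradict the lemma. Hence $\langle R\rangle\le K$, which is the required bound.

For (c), take an input with $(n+1)/2$ zeros and with its other entries divided as evenly as possible between 1 and 2. Replacing $(0,2)$ by $(1,1)$ changes the median. Both orbits have size $2^{3n/2-O(\log n)}$, so (1) and Corollary 9(c) apply. □

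The sharp formula of Corollary 9(c) does not extend to all symmetric functions over any larger alphabet. Let $t=\lfloor k/2\rfloor$, and let $\mu(x)$ be 1 if more than half of the entries of $x$ are at least $t$, and 0 otherwise.

**Theorem 12** *Let $k\ge4$, let $n$ be even, and suppose that $m=n^{\omega(1)}$ and $\log m=o(n)$. Then*
$$\Lambda(\mu)\ge\frac n2\log(k^2-1)-O(\log n),\qquad S_m(\mu)\le(1+o(1))\,\frac{n\log(k^2-2)}{2\log m}.$$

**Proof:** Spread $n/2$ entries evenly over $\{0,\ldots,t-1\}$ and the others evenly over $\{t,\ldots,k-1\}$. Replacing two entries $(t-1,1)$ by $(t,0)$ changes $\mu$. Both orbits have size $(4t(k-t))^{n/2}/n^{O(1)}$, and $4t(k-t)\ge k^2-1$. The first claim follows from (1).

For the second, consider $\ell(u,v)=(k-1)u-(k-2)v$ on $\mathbf Z_k^2$. Two distinct points have the same value only if their difference is $\pm(k-2,k-1)$. The only coincidences are therefore
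$$\ell(0,0)=\ell(k-2,k-1),\qquad \ell(1,0)=\ell(k-1,k-1),$$
and $\ell$ takes $k^2-2$ values.

Let $\chi(u)$ indicate that $u\ge t$. Since $2\le t\le k-2$, in each coincidence $\chi(u)+\chi(v)$ increases by 2 while $u+v$ increases by $2k-3$. Hence
$$\psi(u,v)=(2k-3)(\chi(u)+\chi(v))-2(u+v)$$
is a function of $\ell(u,v)$.

Divide the inputs into pairs, and the pairs into groups of at most $q=\lfloor\log m/\log(k^2-2)\rfloor$. For each group, one neuron receives the values of $\ell$ on its pairs, weighted by successive powers of $2k^2$. This sum determines all those values and takes at most $(k^2-2)^q\le m$ values itself. The neuron can therefore output the sum of $\psi$ over its group.

The total of these outputs plus $2\sigma(x)$ equals $(2k-3)\sum_i\chi(x_i)$, so one threshold neuron completes the computation. The size is $\lceil n/(2q)\rceil+1$. □

## 4. Conclusions

For a fixed alphabet and neurons with $m\ge n^{k+2}$ pieces and real outputs, the size needed for a symmetric function is determined, up to a constant factor, by its distance from the functions of the input sum. Thresholds and neurons are exchanged through the single quantity $s\log m$. For three-valued inputs and superpolynomial $m$, the leading constant is determined as well.

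Three questions remain. The first is to find the leading constant for $k\ge4$, where Theorem 12 shows that a finer parameter than $E(f)$ is needed. The second is whether the size in Theorem 8 can be attained, up to a constant factor, with outputs in $\mathbf Z_m$ or with bounded depth. Corollary 7 achieves both when $\Lambda(f)=\Omega(n)$. The third concerns neurons with few thresholds. Theorem 5 still applies to them, but the table of $f$ no longer fits into one transfer function.
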